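\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sur}{sp}
\DeclareMathOperator{\tr}{tr}

\title{The smallest maximum cut with geometric edge weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give the $N=\binom n2$ edges of $K_n$ the weights $1,r^{-1},\dots,r^{-(N-1)}$, where $r>1$. Mari\'c studied Max-Cut when these weights follow the lexicographic order, and found that general lower bounds fall well short of the optimum. We ask how small the maximum cut can be when the order is arbitrary.

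The \emph{surplus} is the weight of a maximum cut minus half the total weight. We prove that every order has surplus at least $(\sqrt{8S+1}-1)/8$, where $S$ is the sum of the squared weights. This extension of Edwards' bound holds for all weights in $[-1,1]$. Our main result is a construction, based on lattice points in a circle, that nearly attains it. For $1<r<2$ and $N\ln r\ge C_0\ln n$, with $C_0$ an absolute constant, the smallest surplus over all orders is
\[
\frac1{4\sqrt{\ln r}}+O\Bigl(\ln^2\frac2{\ln r}\Bigr).
\]
We also determine where the lower bound can be improved by a constant factor. If $n\to\infty$, $r\to1$ and $N\ln r\to\tau_0\in[0,\infty]$, it is asymptotically attained if and only if $\tau_0=0$ or $\tau_0=\infty$.
\end{abstract}

\noindent\textbf{Keywords:} Maximum cut, geometric weights, edge orders, Edwards bound, Erd\H{o}s--Fuchs theorem

\noindent\textbf{2020 Mathematics Subject Classification:} Primary 05C35; Secondary 05C22, 90C27, 11B34

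\section{Introduction}

A random cut of a weighted graph contains half of the total weight on average. The amount by which a maximum cut exceeds this average is the \emph{surplus}. Edwards~\cite{edwards} proved that a graph with $N$ edges of weight $1$ has surplus at least $(\sqrt{8N+1}-1)/8$, with equality for complete graphs of odd order.

Mari\'c~\cite{maric} considered $K_n$ with weights that decrease by a factor $r>1$ from each edge to the next in lexicographic order. That paper determines the best of the cuts $\{1,\dots,k\}\mid\{k+1,\dots,n\}$ as a function of $r$. It also reports that the general bounds of Poljak--Turz\'ik~\cite{pt} and Gutin--Yeo~\cite{gy} are far from the optimum on these instances. This raises the question of how much surplus is forced by the geometric weights themselves, and how much is due to their order.

We therefore keep the weights, scaled to be $1,r^{-1},\dots,r^{-(N-1)}$ with $N=\binom n2$, and let $\sigma(n,r)$ be the smallest surplus over all $N!$ ways of assigning them to the edges. For $r=1$ the order is irrelevant. For $r\ge2$ a short greedy argument shows that the colexicographic order is extremal. As in~\cite{maric}, the difficulty lies in the range $1<r<2$.

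We first prove that, for all $n\ge2$ and $r>1$,
\begin{equation}\label{eq:B}
\sigma(n,r)\ \ge\ B(n,r):=\frac18\left(\sqrt{1+8\,\frac{1-r^{-2N}}{1-r^{-2}}}-1\right).
\end{equation}
In fact Edwards' bound remains true for any weights in $[-1,1]$ once the number of edges is replaced by the sum $S$ of the squared weights. The fourth-moment method of~\cite{agksy} gives a surplus of order $\sqrt S$ with a smaller constant. The weighted bounds in~\cite{bs} concern integer weights, and the tree and matching bounds in~\cite{pt,gy} depend on the order (see Section~\ref{sec:conclusion}).

Edwards' extremal graphs have equal weights, so one might expect~\eqref{eq:B} to be wasteful when the weights span many orders of magnitude. Our main result shows that it is nearly exact there. There is an absolute constant $C_0$ such that
\begin{equation}\label{eq:main}
\sigma(n,r)=\frac1{4\sqrt{\ln r}}+O\Bigl(\ln^2\frac2{\ln r}\Bigr)
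\qquad\text{for }1<r<2,\quad N\ln r\ge C_0\ln n .
\end{equation}
The order we construct lists the heavy edges $(i,j)$ roughly by increasing $i^2+j^2$. Finally, suppose that $n\to\infty$, $r\to1$ and $N\ln r\to\tau_0\in[0,\infty]$. We show that $\sigma/B\to1$ if $\tau_0\in\{0,\infty\}$, whereas $\liminf\sigma/B>1$ if $0<\tau_0<\infty$. We know of no earlier work on $\sigma(n,r)$.

\medskip
\noindent\textbf{Plan of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:obs} treats the extreme regimes and motivates the construction. Section~\ref{sec:lower} proves~\eqref{eq:B}, and Section~\ref{sec:circle} proves the main result. Section~\ref{sec:window} deals with the window where $N\ln r$ has constant order. Section~\ref{sec:conclusion} returns to the general bounds and lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $w$ be a real weight function on the edges of a complete graph. A sign vector $s$ on the vertices defines a cut of weight $\frac12\sum_{i<j}w_{ij}(1-s_is_j)$. Put
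\[
M(w)=\max_s\Bigl(-\sum_{i<j}w_{ij}s_is_j\Bigr),\qquad
S(w)=\sum_{i<j}w_{ij}^2,\qquad
\|w\|=\max_s\Bigl|\sum_{i<j}w_{ij}s_is_j\Bigr|.
\]
The surplus is $\sur(w)=M(w)/2\ge0$, and $\|w\|\le\sum_{i<j}|w_{ij}|$. We also apply $\|\cdot\|$ to symmetric matrices, ignoring the diagonal.

\begin{definition}
An \emph{edge order} of $K_n$ is a bijection $p$ from its edges to the \emph{positions} $0,\dots,N-1$. It gives the edge $e$ the weight $r^{-p(e)}$. We write $\sigma(n,r)$ for the minimum surplus over all edge orders.
\end{definition}

Multiplying by $r^{N-1}$ recovers the normalization of~\cite{maric}. Throughout,
\[
q=1/r,\qquad \eps=\ln r,\qquad \tau=N\eps,\qquad R=\eps^{-1/2},\qquad \ell=\ln(2/\eps).
\]
All implied constants in $O(\cdot)$ are absolute. Since $n^2/4\le N\le n^2$, we have $R\sqrt\tau\le n\le2R\sqrt\tau$. For $1<r<2$ we have $R,\ell>1$ and
\begin{equation}\label{eq:Basym}
B(n,r)=\frac R4\sqrt{1-e^{-2\tau}}+O(1).
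\end{equation}

Our upper bounds use the standard semidefinite bound for Max-Cut (see~\cite{dp}) with an error term.

\begin{lemma}\label{lem:psd}
If $Q$ is positive semidefinite, then $\sur(w)\le\frac14\tr Q+\frac12\|w-Q\|$.
\end{lemma}

\begin{proof}
For every sign vector, $-\sum_{i<j}Q_{ij}s_is_j=\frac12(\tr Q-s^{T}Qs)\le\frac12\tr Q$.
\end{proof}

\section{First Observations}\label{sec:obs}

The \emph{colexicographic order} is $(1,2),(1,3),(2,3),(1,4),(2,4),(3,4),\dots$. We will later apply it to a part of $K_n$, so we allow gaps between the positions.

\begin{lemma}\label{lem:colex}
Let $k\ge2$. Give the edges of $K_k$, in colexicographic order, strictly increasing positions from $\{0,\dots,N-1\}$, and let $w$ be the resulting weights. Put $\kappa_v=w_{1,v+1}$ for $1\le v<k$, $\kappa_k=e^{-\tau}$ and $\kappa_{k+1}=0$. Let $Q'_{uv}=\kappa_{\max(u,v)}$ for $1\le u,v\le k$. Then:
\begin{enumerate}
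\item[(a)] $\kappa_v-\kappa_{v+1}\ge\eps v e^{-\tau}$ for $v<k$;
\item[(b)] $b^TQ'b=\sum_{v=1}^k(\kappa_v-\kappa_{v+1})(b_1+\dots+b_v)^2\ge0$ for all $b\in\mathbb R^k$;
\item[(c)] $\tr Q'\le k\kappa_1$ and $\|w-Q'\|\le k(\kappa_1-\kappa_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v<k$, the $v$ edges $(u,v+1)$ with $u\le v$ have distinct weights in $(\kappa_{v+1},\kappa_v]$. Hence $\kappa_v\ge r^v\kappa_{v+1}$, which gives (a). It also follows that $\sum_{u<v}|w_{uv}-Q'_{uv}|\le\sum_{v<k}v(\kappa_v-\kappa_{v+1})$, which gives (c). For (b), expand the squares.
\end{proof}

\begin{proposition}[Extreme regimes]\label{prop:extreme}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For all $r>1$, $\ \sigma(n,r)\le\frac n4+\frac n2(1-e^{-\tau})\le n$.
\item[(b)] For $r\ge2$, the smallest weight of a maximum cut over all edge orders is $\sum_{v=1}^{n-1}r^{-\binom v2}$.
\end{enumerate}
\end{proposition}

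\begin{proof}
(a) Combine Lemmas~\ref{lem:psd} and~\ref{lem:colex} with $k=n$.

(b) Scan the edges in the given order and keep each edge that closes no cycle with those already kept. The components of a forest with $v-1$ edges contain at most $\binom v2$ pairs, so the $v$-th kept edge has position at most $\binom v2$. The kept edges form a tree and hence lie in a common cut. This proves the lower bound.

For $r\ge2$ each weight exceeds the sum of all later ones, so the maximum cut is found greedily. In the colexicographic order, $(1,v+1)$ is the first edge at the vertex $v+1$ and has position $\binom v2$. The greedy cut consists of exactly these edges.
\end{proof}

For $1<r<2$ we are guided by product weights $w_{ij}=x_ix_j$. By Lemma~\ref{lem:psd} their surplus is at most $\frac14\sum x_i^2$, which is close to $\sqrt{S/8}$ if each $x_i^2$ is a small part of the sum. To imitate them we want exponents $t_i$ whose pair sums $t_i+t_j$ run approximately through $0,1,2,\dots$. The choice $t_i\approx\frac\pi8i^2$ has the right density, because the sector $\{0<a<b,\ \frac\pi8(a^2+b^2)\le T\}$ has area $T$. Section~\ref{sec:circle} makes this precise.

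\section{A Lower Bound for Every Order}\label{sec:lower}

We fix the signs one at a time, as in the greedy and contraction heuristics of~\cite{sg,hl}. The work lies in choosing the next vertex.

Distinguish a \emph{root} vertex $o$. Write $h_v=w_{ov}$, and let $W$ be the weight matrix on the other vertices, with zero diagonal. Changing the signs of all weights at a vertex preserves $M$ and $S$, so we may arrange that $h\ge0$. To \emph{contract} $v$ is to impose $s_v=-s_o$. This deletes $v$ and replaces each $h_j$ by $h_j-w_{vj}$. The parameters $M',S'$ of the new graph satisfy
\begin{equation}\label{eq:contract}
M\ge h_v+M',\qquad S'=S-h_v^2-2(Wh)_v .
\end{equation}

\begin{lemma}[Choice of a vertex]\label{lem:choice}
Suppose that the entries of $W$ lie in $[-1,1]$, that $h\ge0$, and that $a=\max_vh_v\ge1$. If $L=\sqrt{8S+1}>4a+1$, then some $v\ne o$ satisfies
\[
2(Wh)_v\le h_v(L-3h_v).
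\]
\end{lemma}

\begin{proof}
Suppose instead that
\begin{equation}\label{eq:bad}
2(Wh)_v>h_v(L-3h_v)\qquad\text{for all }v\ne o.
\end{equation}
Taking absolute values in $W$ preserves $S$ and~\eqref{eq:bad}, so we may assume that its entries are nonnegative. Say $h_1=a$, and let $i,j$ range over the vertices other than $o$ and $1$. Put
\[
u_j=w_{1j}\in[0,1],\qquad H=\sum_jh_j^2,\qquad X=\frac{L-3a}2>\frac a2 .
\]
For $v=1$, inequality~\eqref{eq:bad} reads $\sum_ju_jh_j>aX$. In particular $H>0$.

\textbf{Step 1: $H\ge a^2/2$.}
By Cauchy--Schwarz, $S\ge a^2+H+\sum_ju_j^2\ge a^2+H+a^2X^2/H$. The last expression decreases in $H$ for $H\le aX$, and $a^2/2<aX$. So $H<a^2/2$ would give
\[
8S\ge12a^2+16X^2=L^2+3(2X-a)^2,
\]
contrary to $8S=L^2-1$.

\textbf{Step 2: Summing the inequalities.}
Put $\eta=X/H$, $z_j=a\eta h_j$ and $\gamma=1/(2a^4\eta^2)$. Then $\gamma z_j^2=h_j^2/(2a^2)$, and
\begin{equation}\label{eq:facts}
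\gamma z_j^2\le\frac12,\qquad \gamma\sum_jz_j^2\ge\frac14,\qquad
Z:=\sum_jz_j(u_j-z_j)=a\eta\Bigl(\sum_ju_jh_j-aX\Bigr)>0 .
\end{equation}
Multiplying~\eqref{eq:bad} for $v=j$ by $h_j$ and summing gives
\[
4\sum_{i<j}w_{ij}h_ih_j\ge LH-3\sum_jh_j^3-2a\sum_ju_jh_j .
\]
Since $w_{ij}^2\ge2\eta w_{ij}h_ih_j-\eta^2h_i^2h_j^2$, we obtain
\[
S\ge a^2+\frac{X(L-X)}2+\sum_j\Bigl[h_j^2\Bigl(1-\frac32\eta h_j+\frac12\eta^2h_j^2\Bigr)+u_j(u_j-z_j)\Bigr].
\]
The first two terms on the right add up to $(L^2-a^2)/8$. Therefore
\[
\frac{a^2-1}8\ge Z+\sum_j\Bigl[\gamma z_j^2(a-z_j)(2a-z_j)+(u_j-z_j)^2\Bigr].
\]
Now use $2(a-z)(2a-z)=(a^2-1)+3(a-z)^2+(1-z^2)$ and the middle inequality of~\eqref{eq:facts}:
\begin{equation}\label{eq:f}
0\ge Z+\sum_jf_j,\qquad f_j=\frac\gamma2z_j^2\bigl(3(a-z_j)^2+1-z_j^2\bigr)+(u_j-z_j)^2 .
\end{equation}

\textbf{Step 3: The contradiction.}
If all $z_j\le1$, then all $f_j\ge0$, and~\eqref{eq:f} contradicts $Z>0$. Otherwise $\gamma\le1/2$ by~\eqref{eq:facts}. We claim that then $f_j\ge\gamma z_j(u_j-z_j)$ for every $j$. This turns~\eqref{eq:f} into $0\ge(1+\gamma)Z$, again a contradiction. Dropping the index,
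\begin{equation}\label{eq:point}
f-\gamma z(u-z)=\frac{3\gamma}2z^2(a-z)^2-\frac\gamma2z(z+2)(1-z)^2+\gamma z(1-u)+(u-z)^2 .
\end{equation}
If $z\ge1$, then $\frac\gamma2z(z+2)\le\frac32\gamma z^2\le\frac34$ and $(u-z)^2\ge(1-z)^2$, so~\eqref{eq:point} is nonnegative.

If $z<1$, then $a\ge1$ shows that the first two terms add up to at least $-\gamma z(1-z)^3$. As $\gamma\le1$, it suffices to prove
\[
z(1-u)+(u-z)^2\ge z(1-z)^2 .
\]
This is clear if $1-u\ge(1-z)^2$. Otherwise $u-z>z(1-z)$, and the left side is at least $z(1-z)\bigl((1-u)+(u-z)\bigr)=z(1-z)^2$.
\end{proof}

Contraction can create heavy edges at the root, so the induction has to allow them.

\begin{theorem}[Edwards' bound with squared weights]\label{thm:lower}
Let $w$ be real weights, and suppose there is a vertex $o$ such that $|w_e|\le1$ for every edge $e$ not containing $o$. Then $S\le2M^2+M$, that is,
\[
\sur(w)\ge\frac{\sqrt{8S+1}-1}8 .
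\]
In particular, $\sigma(n,r)\ge B(n,r)$ for all $n\ge2$ and $r>1$.
\end{theorem}

\begin{proof}
We use induction on the number of vertices, the case $w=0$ being trivial. Let $a=\max_e|w_e|>0$. If $a<1$, the statement for $w/a$ gives $S\le2M^2+aM$, which suffices. So assume $a\ge1$. We may also assume that $a$ is attained at the root: this is automatic if $a>1$, and if $a=1$ any vertex can serve as the root. Arrange that $h\ge0$.

We must show that $4M+1\ge L=\sqrt{8S+1}$. By~\eqref{eq:contract} we have $M\ge a$, which settles the case $L\le4a+1$. Otherwise contract the vertex $v$ given by Lemma~\ref{lem:choice}. Then
\[
8S'+1\ge L^2-8h_v^2-8h_v(L-3h_v)=(L-4h_v)^2 .
\]
The contracted graph satisfies the hypothesis with the same root, so $4M'+1\ge L-4h_v$. Hence $4M+1\ge L$ by~\eqref{eq:contract}.
\end{proof}

\begin{remark}
Zero weights are allowed, so the bound in~\eqref{eq:B} holds for every simple graph with $N$ edges carrying the weights $1,r^{-1},\dots,r^{-(N-1)}$.
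\end{remark}

\section{The Circular Order}\label{sec:circle}

In this section $1<r<2$. We first order all pairs of positive integers, and then adapt the order to $K_n$.

By the Erd\H{o}s--Fuchs theorem~\cite{ef}, the counting function of the sums $t_i+t_j$ must deviate from a linear function by roughly $T^{1/4}$ or more at arbitrarily large $T$. So sorting the sums cannot keep every edge close to its ideal position, and we need cancellation among the errors for all sign vectors at once. We perturb the squares at random, an idea from Ruzsa's converse~\cite{ruzsa} to that theorem. To suppress low frequencies we make the perturbations in opposite pairs, as in antithetic sampling~\cite{hm}.

\subsection{The Exponents}

Put
\[
\alpha=\frac\pi8,\qquad \beta=\frac1{2\sqrt2},\qquad \psi(y)=\alpha\max(y-\beta,0)^2 .
\]
The shift $\beta$ will compensate for the missing pairs $(i,i)$. For $\operatorname{Re}\zeta>0$ we have, with the principal square root,
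\begin{equation}\label{eq:gauss}
\int_0^\infty e^{-\zeta\psi(y)}\,dy=\beta+\sqrt{2/\zeta}.
\end{equation}
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and define
\[
\xi_{2k-1}=2k-1-U_k,\qquad \xi_{2k}=2k-1+U_k,\qquad t_i=\lfloor\psi(\xi_i)\rfloor,\qquad A(z)=\sum_{i\ge1}z^{t_i}.
\]
Thus $\xi_i$ is uniform on $[i-1,i]$. In every outcome the sequence $t_i$ is nondecreasing and
\begin{equation}\label{eq:ti}
t_i=\alpha i^2+O(i).
\end{equation}

Below, $c_1$ and $c_2$ are positive absolute constants. For $\operatorname{Re}\zeta\ge\eps/2$ and $y\in[i-1,i]$ we have $e^{-\zeta t_i}-e^{-\zeta\psi(y)}=O(|\zeta|\,i\,e^{-c_1i^2/R^2})$. Integrating over $y$, summing over $i$ and using $R^2|\zeta|\ge\frac12$, we get
\begin{equation}\label{eq:crude}
A(e^{-\zeta})=\sqrt{2/\zeta}+O(R^2|\zeta|),\qquad\text{and in particular}\qquad A(q^2)=R+O(1).
\end{equation}

A finer estimate holds on the circle $|z|^2=q$. From now on write
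\[
z=e^{-\zeta},\qquad \zeta=\eps/2+\mathrm i\theta\quad(|\theta|\le\pi),\qquad \omega=R|\zeta|\ge\frac1{2R}.
\]
Here $|1-z|$ is within constant factors of $|\zeta|$, and $1/(1-z)=1/\zeta+O(1)$.

\begin{lemma}\label{lem:A}
There is an outcome such that, for all $|\theta|\le\pi$,
\[
A(z)=\beta+\sqrt{2/\zeta}+O\bigl(\sqrt{R\ell}\,\min(1,\omega^{3/2})\bigr).
\]
\end{lemma}

\begin{proof}
\textbf{The mean.}
We have $\E A(z)=\int_0^\infty z^{\lfloor\psi(y)\rfloor}dy$. Removing the floor changes this by $O(R|\zeta|)=O(\omega)=O(\sqrt R\,\omega^{3/2})$. By~\eqref{eq:gauss}, the mean therefore satisfies the claimed estimate when $\omega\le1$.

For $\omega\ge1$, write
\[
\E A(z)=\beta+\alpha^{-1/2}\sum_{T\ge0}(\sqrt{T+1}-\sqrt T)z^T .
\]
The coefficient of $z^T$ is $\sqrt2\binom{2T}T4^{-T}+O((T+1)^{-3/2})$, so $\E A(z)=\sqrt{2/(1-z)}+O(1)=O(\sqrt R)$. Since also $\beta+\sqrt{2/\zeta}=O(\sqrt R)$, the mean satisfies the estimate here too.

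\textbf{The fluctuation.}
The variables $Y_k=z^{t_{2k-1}}+z^{t_{2k}}$ are independent and of size $O(e^{-c_1k^2/R^2})$. The function $g(y)=e^{-\zeta\psi(y)}$ is continuously differentiable, and on $[2k-2,2k]\setminus\{\beta\}$ it satisfies
\[
g''(y)=O\bigl((|\zeta|+|\zeta|^2k^2)e^{-c_1k^2/R^2}\bigr)=O\bigl(\omega^2e^{-c_2k^2/R^2}\bigr),
\]
because $|\zeta|\le2\omega^2$. The points $\xi_{2k-1}$ and $\xi_{2k}$ are symmetric about $2k-1$, so the linear Taylor terms cancel. The floors contribute $O(|\zeta|e^{-c_1k^2/R^2})$. Hence $Y_k=2g(2k-1)+O(\omega^2e^{-c_2k^2/R^2})$.

So the $Y_k$ lie in fixed discs whose squared radii sum to at most some $V=O(R\min(1,\omega^4))$. Hoeffding's inequality, applied to real and imaginary parts, gives
\[
\Pr\bigl(|A(z)-\E A(z)|>u\sqrt V\bigr)\le4e^{-u^2/4}.
\]
Take $u$ to be a large constant times $\sqrt\ell$, and recall that $e^\ell=2R^2$. With positive probability, $|A-\E A|\le u\sqrt V$ holds at all $O(R^4)$ points of a grid in $\theta$ with mesh at most $R^{-4}$.

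By~\eqref{eq:ti}, the $\theta$-derivative of $A-\E A$ is $O(R^3)$. Moving to the nearest grid point thus costs $O(1/R)$, which is within the claimed error, and increases $\omega$ by a factor of at most $3$.
\end{proof}

\subsection{Sorting the Pair Sums}

Fix an outcome as in Lemma~\ref{lem:A}.

\begin{definition}
The \emph{circular order} lists all pairs $i<j$ of positive integers by increasing $t_i+t_j$, with ties broken arbitrarily. We write $p_{ij}\in\{0,1,\dots\}$ for the position of the pair $(i,j)$.
\end{definition}

Let $\nu(T)$ be the number of pairs with $t_i+t_j=T$, and put $\Delta(T)=\sum_{T'=0}^T(\nu(T')-1)$, with $\Delta(-1)=0$. The pairs with sum $T$ occupy the positions from $T+\Delta(T-1)$ to $T+\Delta(T)$. By~\eqref{eq:ti} we have $\sqrt{t_i/\alpha}=i+O(1)$. Counting lattice points in sectors of angle $\pi/4$ and radius $\sqrt{T/\alpha}\pm O(1)$ therefore gives $\Delta(T)=O(\sqrt{T+1})$. For $T=t_i+t_j$ it follows that
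\begin{equation}\label{eq:pos}
p_{ij}=T+O(\sqrt{T+1}),\qquad |p_{ij}-T-\Delta(T)|\le\nu(T).
\end{equation}

\begin{proposition}[Approximation by product weights]\label{prop:rankone}
Put $x_i=q^{t_i}$. For every $m$ and every $s\in\{\pm1\}^m$,
\[
\sum_{i<j\le m}(q^{p_{ij}}-x_ix_j)s_is_j=O(\ell^2).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Generating functions.}
Let
\[
P(z)=\sum_T\nu(T)z^T=\frac{A(z)^2-A(z^2)}2,\qquad
D(z)=\sum_T\Delta(T)z^T=\frac1{1-z}\Bigl(P(z)-\frac1{1-z}\Bigr).
\]
Suppose that $\omega\le1$. We have $2\sqrt2\beta=1$, $|\zeta|^{-1/2}=\sqrt{R/\omega}$ and $R\omega\ge\frac12$. So Lemma~\ref{lem:A} and~\eqref{eq:crude} give
\[
A(z)^2=2/\zeta+\zeta^{-1/2}+O(R\ell\omega),\qquad A(z^2)=\zeta^{-1/2}+O(R\omega).
\]
For $\omega\ge1$, each of $A(z)^2$, $A(z^2)$ and $1/(1-z)$ is $O(R\ell)$. In both cases,
\begin{equation}\label{eq:PD}
P(z)=\frac1{1-z}+O\bigl(R\ell\min(1,\omega)\bigr),\qquad D(z)=O\Bigl(\frac{R^2\ell}{1+\omega}\Bigr).
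\end{equation}

\textbf{Step 2: Linearization.}
Let $T=t_i+t_j$. By~\eqref{eq:pos} we have $\min(p_{ij},T)\ge T/2-O(1)$, and Taylor's formula gives
\[
q^{p_{ij}}-q^T=-\eps\Delta(T)q^T+O\bigl(\eps\nu(T)q^T\bigr)+O\bigl(\eps^2(T+1)q^{T/2}\bigr).
\]
The last error is $O(\eps q^{T/4})$, and its sum over all pairs is $O(\eps R^2)=O(1)$. By Parseval's identity and~\eqref{eq:PD}, the sum of the other error is at most a constant times
\[
\eps\sum_T\nu(T)^2q^T=\frac\eps{2\pi}\int_{-\pi}^\pi|P(z)|^2d\theta=O(\eps R^2\ell^2)=O(\ell^2).
\]
Put $F(z)=\sum_{i\le m}s_iz^{t_i}$. It remains to show that
\begin{equation}\label{eq:bilinear}
\sum_{i<j\le m}s_is_j\Delta(t_i+t_j)q^{t_i+t_j}
=\frac1{4\pi}\int_{-\pi}^\pi\Bigl(F(z)^2-\sum_{i\le m}z^{2t_i}\Bigr)\overline{D(z)}\,d\theta
\end{equation}
is $O(R^2\ell^2)$. The sum inside the integral is $O(R)$, and $\int|D|\,d\theta=O(R\ell^2)$ by~\eqref{eq:PD}. So only the term $F(z)^2$ needs attention.

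\textbf{Step 3: A bound for all sign vectors.}
We argue as in Gallagher's lemma~\cite{gallagher}. For $\delta>0$, the kernel $\bigl(\frac{\sin(\theta/2\delta)}{\theta/2\delta}\bigr)^2$ is at least $\frac12$ on $[-\delta,\delta]$, and its Fourier transform on $\mathbb R$ is $u\mapsto2\pi\delta\max(1-\delta|u|,0)$. Hence
\[
\int_{-\delta}^{\delta}|F(z)|^2d\theta\le4\pi\delta\sum_{|t_i-t_j|\le1/\delta}q^{(t_i+t_j)/2}
\le4\pi\delta\sum_iq^{t_i}\,\#\{j:|t_i-t_j|\le1/\delta\}.
\]
By~\eqref{eq:ti}, $|t_i-t_j|\ge(i+j)(\alpha|i-j|-O(1))$, so the last count is $O(1+1/(\delta i))$. Since $\sum_iq^{t_i}=O(R)$ and $\sum_iq^{t_i}/i=O(\ell)$, the integral is $O(R\delta+\ell)$.

Apply this with $\delta=2^k/R$ for the $O(\ell)$ values of $k\ge0$ needed to cover $[-\pi,\pi]$. We obtain
\[
\int_{-\pi}^\pi\frac{|F(z)|^2}{1+\omega}\,d\theta=O\Bigl(\sum_k2^{-k}(2^k+\ell)\Bigr)=O(\ell).
\]
Together with~\eqref{eq:PD}, this shows that~\eqref{eq:bilinear} is $O(R^2\ell^2)$.
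\end{proof}

\subsection{Completion to an Edge Order of $K_n$}

Restricting the circular order to finitely many vertices leaves gaps among the positions. The proof of the main result fills them with a colexicographic block, in a way that keeps the weights close to a positive semidefinite matrix.

\begin{theorem}[Main result: the smallest surplus]\label{thm:main}
There are absolute constants $c,C,C_0>0$ such that, for all $n\ge2$ and $1<r<2$,
\[
B(n,r)\le\sigma(n,r)\le B(n,r)+C\ell^2+Cne^{-c\tau}.
\]
If moreover $\tau\ge C_0\ln n$, then $\sigma(n,r)=R/4+O(\ell^2)$, which is~\eqref{eq:main}.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Take $c=10^{-5}$. For bounded $\tau$ the upper bound follows from Proposition~\ref{prop:extreme}(a). So assume that $\tau$ exceeds a large absolute constant. Then $n$ is also large, since $N\ge\tau$. Split the vertices into a \emph{head} of size $m=\lfloor n/100\rfloor$, indexed by $i$, and a \emph{tail} of size $k=n-m$, indexed by $v=1,\dots,k$.

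\textbf{Step 1: Head edges.}
Give the head edge $(i,j)$ the position $p_{ij}$. By~\eqref{eq:ti} and~\eqref{eq:pos}, these positions are below $N/2$. Every pair with $j>m$ has $p_{ij}\ge\alpha m^2-O(m)\ge cN$, so the head edges use all positions below $cN$.

\textbf{Step 2: Cross edges.}
Put $T_0=\lceil3N/4\rceil$ and $\phi(v)=8v\min(v,m)$. Give the edge between $i$ and $v$ the \emph{target} $T_0+t_i+\phi(v)$. We claim that an interval of length $J$ contains at most $J+O(n)$ targets, counted with multiplicity.

On the unit square $[i-1,i]\times[v-1,v]$, the function $f(a,b)=\alpha a^2+\phi(b)$ equals $t_i+\phi(v)+O(n)$. Let $I$ be an interval, and consider the part of $[0,m]\times[0,\infty)$ where $f\in I$. Its portion with $b\le m$ lies between two quarter ellipses and has area at most $\frac{\sqrt\pi}4|I|$. Its portion with $b\ge m$ has area at most $\frac18|I|$. Since $\frac{\sqrt\pi}4+\frac18<1$, the claim follows.

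List the targets as $T_1\le T_2\le\cdots$, and give the $b$-th cross edge the position $\max_{1\le a\le b}(T_a+b-a)$. These positions increase strictly. By the claim, each exceeds its target by $O(n)$. They lie in $[3N/4,N)$, since $t_i+\phi(v)\le0.17N$.

\textbf{Step 3: Tail edges.}
Give the remaining positions to the tail edges in colexicographic order. This completes an edge order of $K_n$, with weights $w$. Let $\kappa_v$ and $Q'$ be as in Lemma~\ref{lem:colex}. By Step~1, $\kappa_1\le e^{-c\tau}$.

\textbf{Step 4: The comparison matrix.}
Put $x=(q^{t_i})_{i\le m}$ and $y=(q^{T_0+\phi(v)})_{v\le k}$, and let
\[
Q=\begin{pmatrix}xx^T&xy^T\\ yx^T&Q'\end{pmatrix}
=\begin{pmatrix}x\\y\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}^{T}+\begin{pmatrix}0&0\\0&Q'-yy^T\end{pmatrix}.
\]
Since $\phi(v+1)-\phi(v)\le24v$, we have $0\le y_v-y_{v+1}\le24\eps ve^{-3\tau/4}$ for $v<k$. With $y_{k+1}=0$, Lemma~\ref{lem:colex}(a) gives
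\[
\sum_{v=1}^k\frac{(y_v-y_{v+1})^2}{\kappa_v-\kappa_{v+1}}\le(576\tau+1)e^{-\tau/2}\le1 .
\]
For $b\in\mathbb R^k$ we have $y^Tb=\sum_v(y_v-y_{v+1})(b_1+\dots+b_v)$. By Cauchy--Schwarz and Lemma~\ref{lem:colex}(b), $(y^Tb)^2\le b^TQ'b$. Thus $Q$ is positive semidefinite.

\textbf{Step 5: The surplus.}
By~\eqref{eq:crude}, $\tr Q\le A(q^2)+k\kappa_1\le R+O(1)+ne^{-c\tau}$. The head edges contribute $O(\ell^2)$ to $\|w-Q\|$ by Proposition~\ref{prop:rankone}. The cross edges contribute $O(N\cdot\eps n\cdot e^{-3\tau/4})=O(ne^{-c\tau})$ by Step~2. The tail edges contribute at most $ne^{-c\tau}$ by Lemma~\ref{lem:colex}(c). Lemma~\ref{lem:psd} now gives
\[
\sur(w)\le R/4+O(\ell^2+ne^{-c\tau}).
\]
Finally $R\le n$, so $B(n,r)=R/4+O(1+ne^{-2\tau})$ by~\eqref{eq:Basym}. This proves the upper bound. If $C_0$ is large and $\tau\ge C_0\ln n$, then $ne^{-c\tau}\le1$, and the last assertion follows.
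\end{proof}

\section{The Critical Window}\label{sec:window}

Theorem~\ref{thm:main} is effective for large $\tau$, and Proposition~\ref{prop:extreme}(a) for small $\tau$. We now show that no order approaches the lower bound in between. The reason is that near-equality forces the weights to be close to product weights.

\begin{lemma}[Stability]\label{lem:stability}
Let $n\to\infty$, and consider weights in $[0,1]$ on $K_n$ with $\liminf S/n^2>0$ and $S=2M^2+o(n^2)$. Then the largest eigenvalue $\lambda$ of the $n\times n$ weight matrix satisfies $\lambda^2=2S-o(n^2)$.
\end{lemma}

\begin{proof}
Here $M$ has order $n$, and $0\le\lambda\le\sqrt{2S}=2M+o(n)$. Choose a root and contract the other vertices one at a time, arranging $h\ge0$ before each step. The current matrix $W$ is a principal submatrix of the original one, conjugated by a diagonal sign matrix. Hence $h^TWh\le\lambda h^Th$, so some $v$ has $(Wh)_v\le\lambda h_v$. We contract this vertex.

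Let $G_k$ be the sum of the values $h_v$ used in the first $k$ steps, and let $S_k$ be the sum of squared weights after them. By~\eqref{eq:contract} and Theorem~\ref{thm:lower}, we have $G_k\le M$ and
\[
S-G_k^2-2\lambda G_k\le S_k\le2(M-G_k)^2+M .
\]
At the end $S_k=0$, which forces $G_k\ge M/4$ for large $n$.

Fix $0<\delta<\frac14$, and let $k$ be the first step with $G:=G_k\ge\delta M$. In that step, Cauchy--Schwarz gives $(Wh)_v\le\sqrt{nS_{k-1}}=o(n^2)$. Using this bound for step $k$ and the eigenvalue bound for the earlier steps, we get
\[
S-G^2-2\lambda\delta M\le2(M-G)^2+o(n^2),\qquad\text{so}\qquad 4MG-3G^2\le2\lambda\delta M+o(n^2).
\]
By concavity, $4MG-3G^2\ge(4\delta-3\delta^2)M^2$ for $\delta M\le G\le M$. Thus $\lambda\ge(2-\frac32\delta)M-o(n)$. Let $\delta\to0$.
\end{proof}

\begin{theorem}[Where the bound is attained]\label{thm:window}
Let $n\to\infty$ and $r=r(n)\to1^+$, with $\tau=N\ln r\to\tau_0\in[0,\infty]$.
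\begin{enumerate}
\item[(a)] If $\tau_0=0$ or $\tau_0=\infty$, then $\sigma(n,r)/B(n,r)\to1$.
\item[(b)] If $0<\tau_0<\infty$, then $\liminf\sigma(n,r)/B(n,r)>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\tau_0=0$, then $B\sim n/4$, and Proposition~\ref{prop:extreme}(a) applies. If $\tau_0=\infty$, then $B\sim R/4$. In that case Theorem~\ref{thm:main} applies, because $\ell^2=o(R)$ and $ne^{-c\tau}\le2R\sqrt\tau e^{-c\tau}=o(R)$.

(b) Suppose that $\sigma/B\to1$ along a subsequence, and take optimal edge orders. Their weights lie in $[e^{-\tau},1]$, so Lemma~\ref{lem:stability} applies. Let $x$ be the positive Perron eigenvector of the weight matrix, scaled so that $x^Tx=\lambda$. With $w_{ii}=0$,
\[
\sum_{i,j}(w_{ij}-x_ix_j)^2=2S-\lambda^2=o(n^2).
\]

Let $I,J$ be independent uniform vertices. Then $x_Ix_J-w_{IJ}\to0$ in probability. Whatever the edge order, $w_{IJ}$ converges in law to $e^{-U}$, where $U$ is uniform on $[0,\tau_0]$. So the independent, identically distributed variables $Y_n=-\ln x_I$ and $Y_n'=-\ln x_J$ satisfy $Y_n+Y_n'\to U$ in law.

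We have $\Pr(Y_n>b)^2\le\Pr(Y_n+Y_n'>2b)$ for every $b$, and likewise for lower tails. Hence a subsequence of $Y_n$ converges to a law supported in $[0,\tau_0/2]$. Its characteristic function $\chi$ is entire and satisfies
\[
\chi(u)^2=\frac{e^{\mathrm i\tau_0u}-1}{\mathrm i\tau_0u}.
\]
The right side has a simple zero at $u=2\pi/\tau_0$, which is impossible for a square. (This last step is the classical proof that a uniform law is not a convolution square.)
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $1<r<2$ and $N\ln r\ge C_0\ln n$, the total weight is $1/\eps+O(1)$. By Theorem~\ref{thm:main}, the largest fraction of it that can be cut under every edge order is
\[
\frac12+\frac{\sqrt{\ln r}}4+O\Bigl(\ln r\cdot\ln^2\frac2{\ln r}\Bigr).
\]

We compare this with the general bounds. Gutin and Yeo~\cite{gy} show that the surplus is at least half the weight of any matching, and at least a quarter of the weight of any depth-first search tree. The second bound implies that of Poljak and Turz\'ik~\cite{pt}. Take the lexicographic order with $r$ fixed and $n\to\infty$. The edges avoiding vertex $1$ then have total weight $o(1)$, and a depth-first search tree of $K_n$ is a path. So these bounds certify a surplus of at most $\frac12+o(1)$, whereas $B(n,r)=R/4+O(1)$.

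For the order built in Theorem~\ref{thm:main} the picture is different. The head edges $(2j-1,2j)$ have positions $\pi j^2+O(j)$, so in the range of~\eqref{eq:main} they form a matching of weight $R/2+O(1)$. The matching bound is then within $O(\ell^2)$ of the optimum. For $r$ near $1$, a large gap of the kind reported in~\cite{maric} is therefore a feature of the order, and geometric weights alone do not force it.

Three questions are left open. Can the error $O(\ell^2)$ in~\eqref{eq:main} be replaced by $O(1)$? Does $\sigma(n,r)/n$ converge when $N\ln r\to\tau_0\in(0,\infty)$, and to what limit? For which $r<2$ does the colexicographic order remain extremal?

\end{document}
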